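# Momentum Before or After Normalization? The Exact Statistical Cost of Coordinate-Wise Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patitucci and Mokhtari showed that applying momentum after normalization lowers the conditional variance of one update. We determine how the ordering, and normalization itself, affect the error at the end of training. We compute the limiting covariance of the averaged iterate for a general class of coordinate-wise, scale-invariant optimizers that includes Adam, AdaBelief, LaProp and MVN-Grad. Under Gaussian noise, no member of the class matches averaged SGD. On well-specified problems with condition number $\kappa$, the best optimizer that reads its last $M$ gradients needs, in the worst case,
$$1+(1+o(1))\,\frac{(\kappa+1)^2}{16\,\kappa M}\qquad(M\to\infty)$$
times as many samples as SGD. The four named methods obey the same law. Their effective memory is $M=\frac1{1-\beta_2}$ when momentum follows normalization, and $M=\frac1{1-\beta_1}+\frac1{1-\beta_2}$ when it comes first. The long-run ranking under Gaussian noise is therefore the reverse of the one-step ranking. For general symmetric noise and long memory, we give an explicit criterion for the better ordering. In one dimension, the ranking switches at kurtosis $23/7$.

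## 1 Introduction

Adam [KB15] and its variants divide each gradient coordinate by a running estimate of its size. With fixed decay parameters this estimate never converges, so the normalizer is a permanent source of randomness. Patitucci and Mokhtari [PM26] organize these methods by their normalizer and by the order of normalization and momentum. Under a symmetry condition, they prove that their method, MVN-Grad, has smaller one-step conditional variance than AdaBelief [Z+20]. The gap is proportional to the conditional variance of the inverse normalizer. Their result raises two questions.

First, does the advantage last? Successive updates are correlated, and the final error depends on the variance of their sum.

Second, can any design remove the noise that the normalizer injects? Averaged SGD has the optimal asymptotic covariance [PJ92, DR21], and a constant preconditioner leaves that covariance unchanged. One might expect a slightly fluctuating preconditioner to cost only slightly more.

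Existing limit theorems do not settle these questions. They let the preconditioner converge [BB21, LP23], or express the covariance through a Poisson equation [F15].

**Contributions.** We answer both questions in the small-step regime of iterate averaging.

- **Exact covariance.** Under Gaussian noise, every optimizer in our class replaces the noise correlation matrix $C$ by $C+\sum_{n\ge2}c_nC^{\circ n}$. Here $c_n\ge0$, and $C^{\circ n}$ is the entrywise power (Theorems 3.1 and 3.2).
- **A lower bound for all designs.** Scale invariance forces $c_3>0$. A window of $M$ gradients forces $c_3\ge 1/(4M+2)$, which is asymptotically sharp (Theorem 3.3).
- **The minimax sample cost.** The resulting loss grows linearly with the condition number. We find its exact worst case (Theorem 3.4).
- **The ordering.** One formula covers all four methods under general symmetric noise. To leading order, the choice of normalizer has no effect and the ordering changes only the effective memory (Theorem 3.5).

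**Additional related work.** The closest explicit covariance we know is the arcsine law in the analysis of signSGD by Xiao et al. [X+25], which corresponds to $M=1$. Appendix A reviews further work.

## 2 The Optimizer Class

Let $F\in C^3(\mathbb R^d)$ be strongly convex with Lipschitz gradient. Let $x^\star$ be its minimizer and $H=\nabla^2F(x^\star)$. We observe
$$g_t=\nabla F(x_{t-1})+D\zeta_t,$$
where $D$ is a positive diagonal matrix. The $\zeta_t$ are i.i.d., symmetric ($\zeta_t\sim-\zeta_t$), and have finite moments of all orders. Each coordinate has unit variance and a bounded density. We write $C=\mathbb E[\zeta_t\zeta_t^\top]$.

A *filter* is a Borel function $\Phi$ of one coordinate's gradient history $y=(y_0,y_1,\dots)$, listed newest first. We require scale invariance: $\Phi(cy)=\Phi(y)$ for all $c>0$.

> **Algorithm 1 (coordinate-wise optimizer with averaging).**
> **Input:** filter $\Phi$, outer momentum $\beta\in[0,1)$, horizon $T$, exponent $\gamma\in(\frac12,1)$, point $x_0$.
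> 1. Set $\eta=T^{-\gamma}$, $\ell=\lceil\log^2T\rceil$, $T_0=\lfloor T^{(1+\gamma)/2}\rfloor$ and $u_0=0$.
> 2. Warm up by drawing $g_{1-\ell},\dots,g_0$ at $x_0$. Earlier gradients are zero.
> 3. For $t=1,\dots,T$, set
> $$z_{t,i}=\Phi(g_{t,i},g_{t-1,i},\dots),\qquad u_t=\beta u_{t-1}+(1-\beta)z_t,\qquad x_t=x_{t-1}-\eta u_t.$$
> 4. Return the average $\bar x_T$ of $x_{T_0+1},\dots,x_T$.

**Taxonomy.** For $\beta_1,\beta_2\in(0,1)$, let $w_j=(1-\beta_2)\beta_2^j$ and
$$m_j=\sum_{l\ge0}(1-\beta_1)\beta_1^l\,y_{j+l},\qquad v=\sum_{j\ge0} w_jy_j^2,\qquad s=\sum_{j\ge0} w_j(y_j-m_j)^2 .$$
We omit bias corrections, set the stabilizing constants to zero, and let $\Phi=0$ when its denominator vanishes. The design space of [PM26] is then as follows.

| | Second moment | Variance |
|---|---|---|
| Momentum first ($\beta=0$) | Adam: $\Phi=m_0/\sqrt v$ | AdaBelief: $\Phi=m_0/\sqrt s$ |
| Normalization first ($\beta=\beta_1$) | LaProp [ZWU20]: $\Phi=y_0/\sqrt v$ | MVN-Grad: $\Phi=y_0/\sqrt s$ |

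**Regularity.** Let $|y|_q=\sum_kq^k|y_k|$. Let $\xi=(\xi_0,\xi_1,\dots)$ consist of i.i.d. copies of one noise coordinate. We call $\Phi$ *regular* if there is $q\in(0,1)$ such that the following hold for each coordinate. The bounds must be uniform over $\mu$ in bounded sets.

- **(R1) Local boundedness.** For every $p$, $\ \mathbb P\big(\sup_{|e|_q\le1/B}|\Phi(\xi+\mu\mathbf 1+e)|>B\big)=O(B^{-p})$.
- **(R2) Continuity in the mean.** $\mathbb E\min\big\{1,\sup_{|e|_q\le\varepsilon}|\Phi(\xi+\mu\mathbf 1+e)-\Phi(\xi+\mu\mathbf 1)|\big\}=O(\varepsilon)$.
- **(R3) Descent.** The function $h(\mu)=\mathbb E\,\Phi(\xi+\mu\mathbf 1)$ is $C^2$, satisfies $\mu h(\mu)>0$ for $\mu\ne0$, and has *gain* $a=h'(0)>0$.

**Proposition 2.1.** *The four filters in the table are regular. Under Gaussian noise, so are the filters of signSGD, Signum and Lion.*

**Why normalization costs samples.**

***(A) Leakage.*** In a well-specified model, the noise covariance is proportional to the Hessian, so flat directions receive little noise. This relies on cancellation between correlated coordinates. Multiplying each coordinate by its own random factor spoils the cancellation. Noise then enters the flat directions, where $H^{-1}$ amplifies it.

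***(B) The ordering.*** If normalization comes first, each gradient is divided by one random number, which later momentum cannot change. If momentum comes first, the gradient is released over many steps, and its total weight is an average of many inverse normalizers.

## 3 Theoretical Guarantees

All proofs are in Appendix B.

### 3.1 Limiting covariance

Let $Z_{t,i}=\Phi(\zeta_{t,i},\zeta_{t-1,i},\dots)$ be the output of the filter on stationary noise, and let $a_i$ be the gain of coordinate $i$. Define
$$\Gamma_{ij}=\frac1{a_ia_j}\sum_{t\in\mathbb Z}\operatorname{Cov}(Z_{0,i},Z_{t,j}).$$

**Theorem 3.1.** *For every regular filter and every $x_0$, $\beta$ and $\gamma$,*
$$\sqrt T\,(\bar x_T-x^\star)\ \Rightarrow\ \mathcal N\big(0,\ H^{-1}D\,\Gamma\,DH^{-1}\big).$$

Averaged SGD has this limit with $\Gamma=C$ [PJ92]. The limit does not depend on the step-size exponent or on momentum applied after the filter.

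**Theorem 3.2.** *Let the noise be Gaussian and $\Phi$ regular. There are summable constants $c_n\ge0$, depending only on $\Phi$, such that*
$$\Gamma=C+\sum_{n\ge2}c_n\,C^{\circ n}.$$
*If $\Phi$ is odd, then $c_n=0$ for even $n$.*

Each $C^{\circ n}$ is positive semidefinite by the Schur product theorem, so $\Gamma\succeq C$. We call $\lambda(\Phi)=\sum_{n\ge2}c_n$ the *distortion* of the filter.

### 3.2 The cost of scale invariance

For Gaussian noise, define
$$b_{kj}=\mathbb E\big[\Phi(\xi)\,\xi_k(\xi_j^2-1)\big]\quad(j\ne k),\qquad b_{kk}=\mathbb E\big[\Phi(\xi)(\xi_k^3-3\xi_k)\big].$$
The coefficient $b_{kj}$ measures how the mean weight on the gradient at lag $k$ responds to the noise level at lag $j$. The part of this response that lies beyond $M$ steps is
$$\pi_M=\frac1a\sum_{\max(j,k)\ge M}|b_{kj}|.$$
For a regular filter, $\pi_M\to0$. If $\Phi$ has *window $M$*, meaning that it depends only on $y_0,\dots,y_{M-1}$, then $\pi_M=0$.

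**Theorem 3.3.** *Let the noise be Gaussian.*

*(i) Every regular filter satisfies, for every $M\ge1$,*
$$c_3\ \ge\ \frac{(1-\pi_M)_+^2}{4M+2}.$$
*In particular, $c_3>0$.*

*(ii) If $\Phi(y)=y_0\,Y(|y_0|,|y_1|,\dots)$ for some function $Y$, the denominator improves to $2M+4$.*

*(iii) For $M\ge2$, the filter $\Phi(y)=(y_0+y_{M-1})/(\sum_{k<M}y_k^2)^{1/2}$ is regular and odd. Its distortion is $(1+o(1))/(4M)$.*

Part (ii) covers every rule that rescales the current gradient using gradient magnitudes and then applies momentum. For a given window, such a rule has asymptotically at least twice the optimal distortion. The filter in (iii) attains the optimum by combining gradients before it normalizes.

### 3.3 Sample complexity

By Theorem 3.1, $T(F(\bar x_T)-F(x^\star))$ converges in law to a variable with mean $\frac12\operatorname{tr}(H^{-1}D\Gamma D)$. Call a problem *well specified* if $DCD$ is proportional to $H$. Maximum-likelihood estimation of a Gaussian mean is an example. For such problems, the ratio of this mean to that of averaged SGD is
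$$\rho=\tfrac1d\operatorname{tr}(C^{-1}\Gamma).$$
Thus $\rho$ is the factor by which the sample size must grow to match SGD.

Let $\rho^\star(\Phi,\kappa)$ be the supremum of $\rho$ over well-specified problems with Gaussian noise, in any dimension, such that $C$ has condition number at most $\kappa$. This is the condition number of the Hessian after rescaling it to unit diagonal. Put
$$\bar\kappa=\frac{(\kappa+1)^2}{4\kappa},\qquad \chi=\max_i\sum_{j\ne i}|C_{ij}|^3 .$$

**Theorem 3.4.** *Let the noise be Gaussian, the problem well specified, and $\Phi$ regular.*

*(i) We have $\rho\ge1+c_3(1-\chi)\operatorname{tr}(C^{-1})/d$. If $\Phi$ is odd, then $\rho-1$ lies between $(1-\chi)\lambda\operatorname{tr}(C^{-1})/d$ and $(1+\chi)\lambda\operatorname{tr}(C^{-1})/d$.*

*(ii) We have $\rho^\star\ge1+c_3\bar\kappa$. If $\Phi$ is odd, then $\rho^\star=1+\lambda\bar\kappa$.*

*(iii) As $M\to\infty$, uniformly in $\kappa\ge1$, the infimum over regular filters with window $M$ is*
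$$\inf_\Phi\rho^\star(\Phi,\kappa)=1+(1+o(1))\frac{(\kappa+1)^2}{16\,\kappa M}.$$

To stay within a constant factor of SGD, the memory must therefore be of order $\kappa$. High dimension is not needed: a quadratic in dimension $8$ gives $\rho\ge1+\kappa/(32M+16)$ for every regular filter with window $M$. Part (i) also describes the loss on every problem whose correlations are spread thinly enough to make $\chi$ small.

### 3.4 Momentum before vs. after normalization

We return to general symmetric noise. Let $M_1=1/(1-\beta_1)$ and $M_2=1/(1-\beta_2)$. Define
$$\mathcal E_{ij}=\tfrac18\,C_{ij}\operatorname{Cov}(\zeta_{1,i}^2,\zeta_{1,j}^2)-\tfrac12\Big(\mathbb E[\zeta_{1,i}^3\zeta_{1,j}]+\mathbb E[\zeta_{1,i}\zeta_{1,j}^3]-6C_{ij}\Big).$$

**Theorem 3.5.** *Fix the noise law and the ratio $M_1/M_2$, and let $M_2\to\infty$. Then*
$$\Gamma=C+\frac{\mathcal E}{M_{\rm eff}}+O(M_2^{-3/2}),\qquad
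M_{\rm eff}=\begin{cases}M_2&\text{for LaProp and MVN-Grad},\\ M_1+M_2&\text{for Adam and AdaBelief}.\end{cases}$$

For long memory, normalizing first gives the lower limiting risk if $\operatorname{tr}(H^{-1}D\mathcal ED)<0$, and the higher one if this trace is positive. Three cases are explicit.

- **Gaussian noise.** Here $\mathcal E=\frac14C^{\circ3}$. If $C\succ0$ and $M_2$ is large, MVN-Grad has strictly larger limiting variance than AdaBelief in every direction. Since $\lambda=\Gamma_{11}-1$, Theorem 3.4(ii) gives, for all four methods and uniformly in $\kappa$,
$$\rho^\star=1+\big(1+O(M_2^{-1/2})\big)\frac{(\kappa+1)^2}{16\,\kappa M_{\rm eff}}.$$
- **Large batches.** We have $\mathcal E=\frac14C^{\circ3}$ plus terms linear in the fourth cumulants. Batching divides these cumulants by the batch size. If $C\succ0$, then $\mathcal E\succ0$ for all large enough batches, and momentum first wins.
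- **One dimension.** If the noise has kurtosis $k$, then $\mathcal E=(23-7k)/8$. For $k>23/7$, all four methods beat averaged SGD and normalizing first is better. For $k<23/7$, both comparisons reverse.

**Comparison with the one-step variance.** These results are consistent with Theorem 3.1 of [PM26], which conditions on the past and so omits correlations between updates. The two filters compared there satisfy
$$\Phi^{\rm MV}=\Phi^{\rm AB}+(y_0-m_0)/\sqrt s.$$
The last term is unchanged when a constant is added to all gradients, so it contributes no gain. Under Gaussian noise, it multiplies the distortion by $1+M_1/M_2$ to leading order. This factor is $2$ when $\beta_1=\beta_2$, and is close to $1$ when the normalizer has much longer memory than the momentum.

## 4 Conclusion

Coordinate-wise scale invariance with memory $M$ multiplies the worst-case sample cost by at least $1+\Omega(\kappa/M)$. We found the optimal constant, the constants of four standard methods, and a criterion for the better ordering.

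The results concern averaged iterates with vanishing steps, fixed memory, and additive symmetric noise. They do not cover large constant steps or the transient phase, where adaptivity may help. Finite-horizon bounds that account for both effects remain open.

## Appendix A. Extended related work

**Averaging.** Polyak and Juditsky [PJ92] also treat memoryless transformations of the gradient, and Fort [F15] treats controlled Markov noise. Dereich and Jentzen [DJ24] identify the mean field of Adam with fixed decay parameters. To our recollection they have also proved a central limit theorem for averaged Adam. Theorem 3.1 is of this known type, and we prove it to cover our class. Our contribution lies in Theorems 3.2–3.5.

**Nonlinear functions of Gaussian noise.** Hermite expansions of long-run variances are classical [BM83], as is the arcsine law for clipped noise [VM66]. The step specific to our setting is Lemma B.2, in which scale invariance ties the cubic coefficients to the linear ones.

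**Memory and ordering.** Kim [K26] proves that long second-moment memory can slow optimization, which complements our cost of short memory. Everett and Qiu [EQ26] find empirically that tuned AdamW and LaProp perform similarly. Fernández-Hernández et al. [F+26] study the dynamics at $\beta_1=\beta_2$.

## Appendix B. Theory

### B.1 Preliminaries

We write $\|\cdot\|_p$ for the $L^p$ norm. For a function $V$ of the present and past noise, let $V_t$ be its shift to time $t$. Let $\Delta_kV$ be the change in $V$ when the noise at lag $k$ is replaced by an independent copy. Set
$$\langle V,V'\rangle_\infty=\sum_{t\in\mathbb Z}\operatorname{Cov}(V_0,V_t'),\qquad N(V)=\langle V,V\rangle_\infty^{1/2}.$$
This form is positive semidefinite and is unchanged by shifting either argument. We use the following theorem [H73, W05].

*If $V\in L^2$ and $\sum_k\|\Delta_kV\|_2<\infty$, then the covariances are absolutely summable, $T^{-1/2}\sum_{t\le T}(V_t-\mathbb EV)\Rightarrow\mathcal N(0,N(V)^2)$, and*
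$$N(V)\le\sum_k\|\Delta_kV\|_2. \tag{1}$$

**Lemma B.1.** *Let $\Phi$ be regular and $y=\xi+\mu\mathbf 1$ with $\mu$ bounded. If a random sequence $y'$ satisfies $\mathbb E|y-y'|_q\le\varepsilon$ and $\|\Phi(y')\|_4=O(1)$, then $\|\Phi(y)-\Phi(y')\|_2=O(\varepsilon^{1/8})$.*

*Proof.* Let $U=|\Phi(y)-\Phi(y')|$. By (R1), $\|U\|_4=O(1)$. Markov's inequality and (R2) at radius $\sqrt\varepsilon$ give $\mathbb E\min(1,U)=O(\sqrt\varepsilon)$. Apply Cauchy–Schwarz to $U^2\le\min(1,U)(1+U^2)$. ∎

In particular, resampling any set of lags $\ge k$ changes $\Phi$ by $O(q^{k/8})$ in $L^2$. Hence the theorem above applies to $\Phi$, and $b_{kj}=O(q^{\max(j,k)/8})$.

For the four named filters we write $\Phi=PY$, with
$$P=\sum_k\alpha_ky_k,\qquad Y=r^{-1/2},\qquad r=\sum_jw_j\psi_j^2 .$$
Here $\alpha_k=(1-\beta_1)\beta_1^k$ if momentum comes first, and $\alpha_k=\mathbf 1\{k=0\}$ otherwise. Also $\psi_j=y_j$ if $r=v$, and $\psi_j=y_j-m_j=\beta_1(y_j-m_{j+1})$ if $r=s$.

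### B.2 Proof of Proposition 2.1

Take $q\in(\max(\beta_1,\sqrt{\beta_2}),1)$. Then $|P|$ and $\sqrt r$ are seminorms bounded by a multiple of $|\cdot|_q$.

At $y=\xi+\mu\mathbf 1$, each $\psi_j$ has a bounded conditional density given the older lags. Hence $\mathbb P(r\le x^2)=O(x^n)$ for every $n$, and all moments of $Y$ are bounded uniformly in $\mu$.

Let $\Lambda=L(1+|P|)(1+Y)^2$ with $L$ a large constant. Then $|\Phi(y)|\le\Lambda$, and $|\Phi(y+e)-\Phi(y)|\le\Lambda|e|_q$ whenever $|e|_q\le1/\Lambda$. This gives (R1) and (R2).

If $r=s$, then $Y$ does not depend on $\mu$, and symmetry gives $h(\mu)=\mu\,\mathbb EY$.

If $r=v$, the first two $\mu$-derivatives of $\Phi$ are bounded by polynomials in $|P|$ and $Y$, so $h$ is $C^2$. With the other lags fixed, $y_kY$ is odd and strictly increasing in $y_k$. Since $y_k$ is symmetric about $\mu$, the mean $\mathbb E[y_kY]$ has the sign of $\mu$. Finally, by sign symmetry,
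$$a=\mathbb EY-\sum_k\alpha_kw_k\mathbb E[\xi_k^2Y^3]=\sum_k\alpha_k\mathbb E\big[(v-w_k\xi_k^2)Y^3\big]>0. \tag{2}$$

The three sign methods take the sign of a linear form whose coefficients decay geometrically and have positive sum. Under Gaussian noise this form is a nondegenerate Gaussian, which gives (R1)–(R3). ∎

### B.3 Proof of Theorem 3.1

Put $B=T^\iota$ with $\iota=\frac14\min(\gamma-\frac12,1-\gamma)$, and $\epsilon_T=\eta\ell B^2$. Set $x_t=x_0$ for $t\le0$. We apply $h$ coordinate-wise.

**Step 1: Freezing the iterate.** Let $\tau$ be the first time that $F(x_t)>F(x_0)+1$. Define the bounded vector
$$\mu_t=D^{-1}\nabla F(x_{t-\ell})\,\mathbf 1\{t-\ell<\tau\}.$$
Let $\tilde\zeta^{(t)}$ be the history $(\zeta_t,\dots,\zeta_{t-\ell+1})$ followed by a fresh independent tail, and include this tail in the filtration $\mathcal F_t$. Set $\tilde Z_t(\mu)=\Phi(\tilde\zeta^{(t)}+\mu\mathbf 1)$ coordinate-wise. Then $\mu_t$ is $\mathcal F_{t-\ell}$-measurable, while $\tilde\zeta^{(t)}$ is independent of $\mathcal F_{t-\ell}$.

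Let $G$ be the event that, for every $t\le T$ and every coordinate,
$$\sup_{|e|_q\le1/B}|\Phi(\tilde\zeta^{(t)}+\mu_t\mathbf 1+e)|\le B,\qquad \sum_{k\ge\ell}q^k\big(|\zeta_{t-k}|+|\tilde\zeta^{(t)}_k|\big)\le\eta .$$
By (R1) and Markov's inequality, $\mathbb P(G^c)=O(T^{-p})$ for every $p$.

On $G$, we claim that $|z_t|_\infty\le B$ for $t\le\min(\tau,T)$. If this holds before time $t$, then $x_{t-\ell},\dots,x_{t-1}$ differ by $O(\eta\ell B)$. So the history $D^{-1}(g_t,g_{t-1},\dots)$ is within $O(\eta\ell B)\le1/B$ of $\tilde\zeta^{(t)}+\mu_t\mathbf 1$ in $|\cdot|_q$. Scale invariance proves the claim.

The same comparison gives $|z_t-\tilde Z_t(\mu_t)|\le E_t$. Here $E_t$ is $2B$ times the sum over coordinates of the truncated oscillation in (R2), taken at radius $O(\eta\ell B)$ around $\tilde\zeta^{(t)}+\mu_t\mathbf 1$. It satisfies $E_t=O(B)$ and $\mathbb E[E_t\mid\mathcal F_{t-\ell}]=O(\epsilon_T)$.

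**Step 2: Convergence.** As in [PM26], the virtual iterate $\tilde x_t=x_t-\frac{\eta\beta}{1-\beta}u_t$ satisfies $\tilde x_t=\tilde x_{t-1}-\eta z_t$. Let $f_t=F(\tilde x_t)-F(x^\star)$.

On $G$ and for $t\le\min(\tau,T)$, we have $\tilde x_t-x_t=O(\eta B)$ and $\nabla F(\tilde x_{t-1})=D\mu_t+O(\eta\ell B)$. By (R3) and strong convexity, $\langle D\mu_t,h(\mu_t)\rangle\ge cf_{t-1}-O(\epsilon_T)$ for some $c>0$. Smoothness then gives
$$f_t\le(1-c\eta)f_{t-1}+\eta\nu_t+O(\eta\epsilon_T),$$
where, for a constant $L$,
$$\nu_t=-\langle D\mu_t,\tilde Z_t(\mu_t)-h(\mu_t)\rangle+L\big(E_t-\mathbb E[E_t\mid\mathcal F_{t-\ell}]\big).$$

The sequence $\nu_t$ is defined on the whole probability space, is adapted, and satisfies $\mathbb E[\nu_t\mid\mathcal F_{t-\ell}]=0$. Any such sequence splits into $\ell$ martingale difference sequences. Burkholder's inequality gives, for $p\ge2$ and deterministic weights $\varphi_t$,
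$$\Big\|\sum_t\varphi_t\nu_t\Big\|_p=O\Big(\big(\ell\sum_t\varphi_t^2\|\nu_t\|_p^2\big)^{1/2}\Big). \tag{3}$$
Thus $S_t=\eta\sum_{k\le t}(1-c\eta)^{t-k}\nu_k$ has mean zero and $\|S_t\|_p=O(\sqrt{\epsilon_T})$. The event $G'=G\cap\{\max_{t\le T}|S_t|\le\frac12\}$ therefore fails with probability $O(T^{-p})$ for every $p$.

On $G'$, for $t\le\min(\tau,T)$,
$$f_t\le e^{-c\eta t}f_0+S_t+O(\epsilon_T).$$
For large $T$ this forces $\tau>T$. Now take expectations on $G'$, using $|\mathbb E[S_t\mathbf 1_{G'}]|\le\|S_t\|_2\,\mathbb P(G'^c)^{1/2}$. We obtain
$$\mathbb E\big[|x_t-x^\star|^2\mathbf 1_{G'}\big]=O(\epsilon_T)\quad(T_0/2\le t\le T),\qquad \mathbb E|\mu_t|^2=O(\epsilon_T)\quad(T_0<t\le T). \tag{4}$$

**Step 3: Summation.** All sums run over $T_0<t\le T$. By (4),
$$\sum z_t=\frac{\tilde x_{T_0}-\tilde x_T}{\eta}=O_{\mathbb P}(\sqrt{\epsilon_T}/\eta)=o_{\mathbb P}(\sqrt T).$$
On $G'$,
$$z_t=Z_t+h(\mu_t)+\big[\tilde Z_t(\mu_t)-\tilde Z_t(0)-h(\mu_t)\big]+\big[\tilde Z_t(0)-Z_t\big]+O(E_t).$$
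The last three terms each sum to $o_{\mathbb P}(\sqrt T)$:

- The first bracket has mean zero given $\mathcal F_{t-\ell}$. Its second moment is $O(\epsilon_T^{1/8})$ by Lemma B.1 and (4), so (3) applies.
- The second bracket is $O(q^{\ell/8})$ in $L^2$.
- We have $\sum\mathbb EE_t=O(T\epsilon_T)=o(\sqrt T)$.

With $A=\operatorname{diag}(a_i)$, Taylor expansion and (4) give $\sum h(\mu_t)=AD^{-1}H\sum(x_t-x^\star)+O_{\mathbb P}(T\epsilon_T)$. Since $T_0=o(T)$,
$$\sqrt T(\bar x_T-x^\star)=-H^{-1}DA^{-1}\,T^{-1/2}\sum Z_t+o_{\mathbb P}(1).$$
The limit theorem of Section B.1 and the Cramér–Wold device finish the proof. ∎

### B.4 Proofs of Theorems 3.2 and 3.3

The noise is Gaussian in this section. Put $\hat a_k=\mathbb E[\Phi(\xi)\xi_k]$.

**Lemma B.2.** *We have $\sum_k\hat a_k=a$, and $\sum_jb_{kj}=-\hat a_k$ for every $k$.*

*Proof.* Let $\mu=n^{-2}$. Shifting the first $n$ lags by $\mu$ changes their law by the likelihood ratio $1+\mu\sum_{j<n}\xi_j+O(n^{-3})$. Scaling them by $1+\mu$ gives the ratio $1+\mu\sum_{j<n}(\xi_j^2-1)+O(n^{-3})$. Both error terms are in $L^2$. The ratios are bounded in $L^2$, so the moments of $\Phi$ stay bounded under either change.

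By Lemma B.1, shifting only the first $n$ lags gives mean $h(\mu)+O(q^{n/8})$. Hence $h(\mu)=\mu\sum_{k<n}\hat a_k+O(n^{-3})$. Divide by $\mu$ and let $n\to\infty$ to get the first identity.

By scale invariance, scaling the first $n$ lags by $1+\mu$ has the same effect on $\Phi$ as dividing all the other lags by $1+\mu$. By Lemma B.1, this changes $\mathbb E[\xi_k\Phi]$ by $O(q^{n/8})$. For $k<n$, the likelihood ratio therefore gives
$$\hat a_k=\frac1{1+\mu}\Big(\hat a_k+\mu\sum_{j<n}\mathbb E[\Phi\,\xi_k(\xi_j^2-1)]\Big)+O(n^{-3}).$$
The sum equals $2\hat a_k+\sum_{j<n}b_{kj}$. Thus $\hat a_k+\sum_{j<n}b_{kj}=O(1/n)$. ∎

**Proof of Theorem 3.2.** Since $h(0)=0$, we can write $\Phi=\sum_{n\ge1}\Phi^{(n)}$, where $\Phi^{(n)}$ is the component of Hermite degree $n$. Mehler's formula gives
$$\operatorname{Cov}(Z_{0,i},Z_{t,j})=\sum_nC_{ij}^n\operatorname{Cov}(\Phi^{(n)}_0,\Phi^{(n)}_t).$$
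Conditioning on the noise up to time $0$ preserves Hermite degree. For $t\ge0$, Cauchy–Schwarz and Lemma B.1 then give
$$\sum_n|\operatorname{Cov}(\Phi^{(n)}_0,\Phi^{(n)}_t)|\le\|\Phi\|_2\,\|\mathbb E[\Phi_t\mid\mathcal F_0]\|_2=O(q^{t/8}).$$
We may therefore exchange the sums over $t$ and $n$. This yields $\Gamma_{ij}=\sum_nc_nC_{ij}^n$ with $c_n=N(\Phi^{(n)})^2/a^2$. By Lemma B.2, $c_1=(\sum_k\hat a_k)^2/a^2=1$. An odd filter has no components of even degree. ∎

**Proof of Theorem 3.3.** (i) For an integer $u\ne0$, let
$$\Pi_u=\xi_k(\xi_{k+u}^2-1),\qquad k=\max(0,-u),$$
and let $\Pi_0=\xi_0^3-3\xi_0$. These functions have Hermite degree three and are orthogonal for $\langle\cdot,\cdot\rangle_\infty$. We have $N(\Pi_0)^2=6$ and $N(\Pi_u)^2=2$ for $u\neq0$. Also
$$b(u):=\langle\Phi^{(3)},\Pi_u\rangle_\infty=\sum_{j-k=u}b_{kj}.$$
Lemma B.2 gives $\sum_ub(u)=-a$, and by definition $\sum_{|u|\ge M}|b(u)|\le a\pi_M$. By Cauchy–Schwarz,
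$$a^2(1-\pi_M)_+^2\le\Big\langle\Phi^{(3)},\sum_{|u|<M}\Pi_u\Big\rangle_\infty^2\le a^2c_3\,\big(6+2(2M-2)\big).$$

(ii) Here $\Phi$ is even in $y_k$ for each $k\ge1$, so $b_{kj}=0$ for $k\ge1$. Thus $b(u)=0$ for $u<0$. Summing only over $0\le u<M$ replaces the last factor by $6+2(M-1)$.

(iii) The filter is bounded. Its oscillation at radius $\varepsilon$ is $O(\varepsilon Y)$, where $Y=(\sum_{k<M}y_k^2)^{-1/2}$ has bounded mean for $M\ge2$. The function $h$ is a Gaussian convolution and is therefore smooth. Its sign and $a>0$ follow as in Section B.2. So the filter is regular.

Shifting its second term in time shows that $N(\Phi)$ equals the long-run norm of $\xi_0(Y+Y')$, where
$$Y=(\xi_0^2+Q)^{-1/2},\qquad Y'=(\xi_0^2+Q')^{-1/2}.$$
Here $Q$ and $Q'$ are the independent $\chi^2_{M-1}$ variables formed by the preceding and the following samples. Distinct time shifts are orthogonal by sign symmetry. Hence $N(\Phi)^2=\mathbb E[\xi_0^2(Y+Y')^2]$, while Lemma B.2 gives $a=\mathbb E[\xi_0^2(Y+Y')]$.

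Under the law tilted by $\xi_0^2$, we therefore have $\lambda=\operatorname{Var}(Y+Y')/(\mathbb E[Y+Y'])^2$. In $L^2$ for that law,
$$\sqrt M\,Y=1-\frac{Q-M}{2M}+O(1/M),$$
and likewise for $Y'$. Since $\operatorname{Var}Q=2(M-1)$, we get $\lambda=(1+o(1))/(4M)$. ∎

### B.5 Proof of Theorem 3.4

By Theorem 3.2,
$$\rho=1+\frac1d\sum_{n\ge2}c_n\operatorname{tr}(C^{-1}C^{\circ n}),$$
and every term is nonnegative. For $n\ge3$, Gershgorin's theorem gives $\|C^{\circ n}-I\|_{\rm op}\le\chi$. This proves (i).

For the lower bounds in (ii), let $d/2$ be a power of two. Let $U$ be a Hadamard matrix of that order, scaled to be orthogonal. Take $D=I$, $F(x)=\frac12x^\top Cx$, and
$$C=I+\frac{\kappa-1}{\kappa+1}\begin{pmatrix}0&U\\U^\top&0\end{pmatrix}.$$
Its eigenvalues are $1\pm\frac{\kappa-1}{\kappa+1}$, with equal multiplicities. So its condition number is $\kappa$ and $\operatorname{tr}(C^{-1})/d=\bar\kappa$. Also $\chi\le\sqrt{2/d}$. Apply (i) and let $d\to\infty$. The choice $d=8$ gives the example stated after the theorem.

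For the upper bound, let $l_-$ and $l_+$ be the extreme eigenvalues of any admissible $C$. Convexity of $1/x$ gives
$$C^{-1}\preceq\frac{(l_-+l_+)I-C}{l_-l_+}.$$
For odd $n$, we have $\operatorname{tr}C^{\circ n}=d$ and $\operatorname{tr}(C\,C^{\circ n})=\sum_{i,j}C_{ij}^{n+1}\ge d$. Therefore
$$\frac1d\operatorname{tr}(C^{-1}C^{\circ n})\le\frac{l_-+l_+-1}{l_-l_+}\le\frac{(l_-+l_+)^2}{4l_-l_+}\le\bar\kappa .$$
This proves (ii). Part (iii) follows from (ii) and Theorem 3.3. ∎

### B.6 Proof of Theorem 3.5

Put $\delta=1/M_2$ and $\omega_k=\delta e^{-c\delta k}$, where $c>0$ is small enough for the fixed ratio $M_1/M_2$. Then $\sum_k\omega_k=O(1)$ and $\sum_k\omega_k^2=O(\delta)$. We evaluate $\Phi=PY$ at $y=\xi$. Bounds on random quantities hold in each fixed $L^p$, uniformly in $k$ and in small $\delta$.

**Step 1: Moment bounds.** For every $k$, the normalizer $r$ is at least a constant times the average of $\psi_j^2$ over $1\le j\le M_2$, $j\ne k$. The $\psi_j$ have bounded conditional densities. So this average stochastically dominates an average of squares of i.i.d. uniform variables. By convexity, its negative moment of order $p$ is at most that of an average of $n_0$ such squares, which is finite for fixed $n_0>2p$.

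Thus $Y=O(1)$. The bound persists if we delete the term $j=0$ from $r$, or multiply one $\xi_k$ by a number in $[0,1]$.

Say that $V$ has *order $b$* if
$$V=O(\delta^b)\quad\text{and}\quad\Delta_kV=O(\delta^{b-1/2}\omega_k)\ \text{ for all }k.$$
Orders add under products, by Hölder's inequality. By (1), order $b$ implies $N(V)=O(\delta^{b-1/2})$. Both $m_0$ and $X:=v-1$ have order $\frac12$.

We claim that $s-v=\sum_jw_j(m_j^2-2\xi_jm_j)$ has order $1$. Indeed,
$$\xi_jm_j=(1-\beta_1)\xi_j^2+\beta_1\xi_jm_{j+1},$$
and the terms $\xi_jm_{j+1}$ are martingale differences of size $O(\sqrt\delta)$. Hence $s-v=O(\delta)$. Writing $\partial_k$ for the derivative in $\xi_k$,
$$\partial_k(s-v)=2\sum_{j\le k}w_j(1-\beta_1)\beta_1^{k-j}(m_j-\xi_j)-2w_km_k=O(\sqrt\delta\,\omega_k).$$
Here we used the triangle inequality for the $m_j$ and independence for the $\xi_j$. Since $s-v$ is quadratic in $\xi_k$, the same bound holds for $\Delta_k(s-v)$, which proves the claim.

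Let $\phi(r)=r^{-1/2}-1+(r-1)/2$. Then $|\phi(r)|\le(r-1)^2(1+r^{-5/2})$ and $|\phi'(r)|\le|r-1|(1+r^{-5/2})$. By the mean value theorem,
$$R:=Y-1+X/2=\phi(r)-(r-v)/2$$
has order $1$. In particular $\mathbb EY=1+O(\delta)$. Using (2) when $r=v$, we get $a=1+O(\delta)$ for all four filters.

**Step 2: The leading nonlinear term.** We have $\Phi=P-\frac12PX+PR$ and $N(P-\xi_0)=0$. We show that $N(PR)=O(\delta)$.

If momentum comes first, $PR$ has order $\frac32$, which suffices.

Otherwise $P=\xi_0$. The variable $Y_-=(r-\delta\psi_0^2)^{-1/2}$ does not depend on $\xi_0$, and
$$Y-Y_-=\delta J,\qquad J=-\frac{\psi_0^2}{2}\int_0^1(r-t\delta\psi_0^2)^{-3/2}\,dt. \tag{5}$$
We have $J=O(1)$, and $\Delta_kJ=O(\omega_k)$ for $k\ge1$. Define $R_-$ by
$$\xi_0R=\xi_0R_-+\delta\,\xi_0\big(J+\tfrac12(\xi_0^2-1)\big).$$
Then $R_-=O(\delta)$, and $R_-$ does not depend on $\xi_0$. So the first term is a martingale difference with $N=O(\delta)$. The second term has $N=O(\delta)$ by (1).

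Next, $PX=\sum_{k,j}\alpha_kw_j\xi_k(\xi_j^2-1)$. Group its terms by $u=j-k$, and put $K(u)=\sum_{j-k=u}\alpha_kw_j$.

- If normalization comes first, $K(u)=w_u$ for $u\ge0$, and $K(u)=0$ for $u<0$.
- If momentum comes first, $K(0)=1/(M_1+M_2-1)$. For $u>0$, we have $K(u)=K(0)\beta_2^u$ and $K(-u)=K(0)\beta_1^u$.

In both cases,
$$K(0)=\frac1{M_{\rm eff}}+O(\delta^2),\qquad \sum_{u\ne0}K(u)^2=\frac1{2M_{\rm eff}}+O(\delta^2). \tag{6}$$

Let $U=\Phi/a-\xi_0$, and define $\Pi_u$ for $u\neq0$ as in Section B.4. The terms with $u=0$ contribute $O(\delta)$, so
$$N\Big(U+\tfrac12\sum_{u\ne0}K(u)\Pi_u\Big)=O(\delta).$$
Use superscripts for coordinates. Third moments vanish by symmetry, so for $u,u'\ne0$,
$$\langle\Pi_u^i,\Pi_{u'}^j\rangle_\infty=\mathbf 1\{u=u'\}\,C_{ij}\operatorname{Cov}(\zeta_{1,i}^2,\zeta_{1,j}^2).$$
With (6) and Cauchy–Schwarz, this gives
$$\langle U^i,U^j\rangle_\infty=\frac{C_{ij}\operatorname{Cov}(\zeta_{1,i}^2,\zeta_{1,j}^2)}{8M_{\rm eff}}+O(\delta^{3/2}). \tag{7}$$

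**Step 3: Correlation with the raw noise.** Let $\xi$ and $\xi'$ be the histories of coordinates $i$ and $j$. Since $a_i=\sum_k\mathbb E\,\partial_k\Phi$,
$$a_i\langle U^i,\xi_0'\rangle_\infty=\sum_{k\ge0}\mathbb E\big[\xi_k'\Phi-C_{ij}\partial_k\Phi\big]. \tag{8}$$
View $\Phi$ as a function $f$ of $\xi_k$, and expand it about $0$ with an integral remainder. The constant and quadratic terms contribute nothing, by symmetry, and the linear term cancels. With $Q_{ij}=\mathbb E[\zeta_{1,i}^3\zeta_{1,j}]-3C_{ij}$, the $k$th summand is
$$\frac{Q_{ij}}6\,\mathbb Ef'''(0)+O\Big(\sup_{t\in[0,1]}\|f''''(t\xi_k)\|_2\Big). \tag{9}$$

With $\xi_k$ replaced by $t\xi_k$, direct differentiation gives
$$\partial_kr=O(\omega_k),\qquad \partial_k^2r=2w_k+O(\delta\omega_k),\qquad \partial_k^3r=0.$$
By Step 1, $Y=1+O(\sqrt\delta)$ at these points. Hence
$$\partial_k^2Y=-w_k+O(\sqrt\delta\,\omega_k),\qquad \partial_k^3Y=O(\omega_k^2),\qquad\partial_k^4Y=O(\omega_k^2).$$
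Since $f^{(n)}=n\alpha_k\partial_k^{n-1}Y+P\partial_k^nY$, expression (9) equals
$$-\tfrac12Q_{ij}\alpha_kw_k+O\big(\alpha_k\delta^{3/2}+\|\alpha\|_{\ell^2}\,\omega_k^2\big). \tag{10}$$

If momentum comes first, $\|\alpha\|_{\ell^2}=O(\sqrt\delta)$, and the errors sum to $O(\delta^{3/2})$.

If normalization comes first, use (10) only for $k=0$. For $k\ge1$, the function $\xi_0Y_-$ contributes zero to (8), because $\xi_0$ is centered and independent of the other factors. By (5), we may replace $\Phi$ by $\delta\xi_0J$. We have $\partial_k\psi_0=O(\omega_k)$ and $\partial_k^2\psi_0=0$, so the third and fourth derivatives of $J$ in $\xi_k$ are $O(\omega_k^2)$. By (9), these summands total $O(\delta^2)$.

In both cases, (6) yields
$$\langle U^i,\xi_0'\rangle_\infty=-\frac{Q_{ij}}{2M_{\rm eff}}+O(\delta^{3/2}). \tag{11}$$

**Step 4: Conclusion.** By definition, $\Gamma_{ij}=\langle\xi_0+U^i,\xi_0'+U^j\rangle_\infty$. Expand this, and substitute (7), (11), and (11) with $i$ and $j$ exchanged. The result is $\Gamma_{ij}=C_{ij}+\mathcal E_{ij}/M_{\rm eff}+O(\delta^{3/2})$. ∎
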